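# Max-Product as a Morphological Network: How Hard Is It to Find a Fixed Point?

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-product belief propagation is a standard method for finding likely assignments in graphical models. Much of its theory concerns its fixed points, but on a graph with cycles the iteration may never reach one. Fixed points are known to exist for positive distributions by a topological argument, while efficient methods have been confined to special models or to modified equations. We show that an exact fixed point can be computed in strongly polynomial time for every distribution given by a finite factor graph, even with hard constraints. One iteration of max-product is a morphological block, that is, a layer of erosion neurons combined linearly. After a single linear program is solved and the unused labels are masked, arbitrarily many repetitions of this block collapse to a shortest-derivation problem. We also study soft neurons, which give sum-product. For generic costs, the global minimizers of the nonconvex Bethe free energy single out one vector of max-product beliefs as the temperature vanishes. We compute this vector exactly in polynomial time.

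## 1 Introduction

A graphical model describes a joint distribution through factors that each involve a few variables. Such models are used in vision, coding and structured prediction, where one often wants a most probable (MAP) assignment. Max-product belief propagation, called min-sum when written with costs, finds one on a tree. On other graphs its local updates are repeated in the hope that they settle. They need not, so guarantees about fixed points may never apply to an actual run.

This raises a basic question: *can a fixed point be found efficiently by any method?* Wainwright, Jaakkola and Willsky [5] proved that max-product fixed points exist for positive distributions, without giving an efficient algorithm. Shin [16] posed the complexity question for sum-product and obtained approximate fixed points of sparse models with bounded potentials. We settle the question for max-product, with no restriction on the graph, the numbers of labels or the strength of the interactions.

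Our starting point is the *morphological block* of Mondal, Santra, Mukherjee and Chanda [1], a linear combination of dilation and erosion neurons. They showed that a block is a sum of hinge functions and that large offsets mask unwanted inputs. By comparing sublevel sets, they also showed that a stack of dilation layers collapses to one layer whose weights are longest paths. We view max-product as a block that is applied repeatedly to its own output. Our proofs use linear programming and shortest derivations, with masking and collapse steps that resemble theirs.

Our results are these.

1. An exact max-product fixed point can be computed with one linear program and nearly linear additional work. The algorithm is strongly polynomial for factors given as tables, and polynomial for factors given by minimization oracles.
2. The linear program supplies an initialization from which ordinary max-product stops changing after at most $N$ passes, in any order of updates. Here $N$ is the number of message entries.
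3. The fixed point can be chosen so that it decodes to a MAP assignment whenever it has no ties. Deciding whether a model has *any* fixed point without ties is NP-hard.
4. For generic costs, the rescaled log-beliefs of the global Bethe minimizers converge at zero temperature, and their limit can be computed in polynomial time.

Section 2 reviews earlier work. Section 3 states the results, Section 4 works through a small example, and Section 5 concludes. The longer proofs appear in the supplementary material.

## 2 Related works

Pearl [2] introduced max-product and established its exactness on trees. Weiss [3] analysed graphs with a single cycle, where oscillation already occurs. For arbitrary graphs, Weiss and Freeman [4] showed that an assignment decoded from a fixed point without ties is optimal in a large neighbourhood. Wainwright *et al.* [5] then proved the existence theorem mentioned above.

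Later work concentrated on particular models. Bayati, Shah and Sharma [6] treated bipartite matching. Sanghavi, Shah and Willsky [7] related the fixed points for independent sets to vertices of a linear programming relaxation. Park and Shin [8] gave conditions under which the decisions of max-product converge to the solution of a linear program. Zivan, Lev and Galiki [9] studied convergence on graphs with several cycles.

Another line of work changes the equations. The dual of the relaxation can be read as a reparameterization of the costs whose zero entries are locally consistent; see Werner [10] and Cooper *et al.* [11]. We use this fact in Lemma 2. Convex and reweighted forms of message passing, studied by Weiss, Yanover and Meltzer [12] and by Ruozzi and Tatikonda [13], are closely tied to this dual. Voráček and Werner [14] proved that several such methods reach an approximate fixed point in $O(1/\varepsilon)$ iterations. Their fixed-point equations differ from those of ordinary max-product.

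For sum-product, Yedidia, Freeman and Weiss [15] identified fixed points with stationary points of the Bethe free energy. Shin [16] found $\varepsilon$-approximate fixed points of binary pairwise models in $(\psi+2)^{O(\Delta)}n^2\varepsilon^{-4}\log^3(n/\varepsilon)$ iterations. Here $n$ is the number of variables, $\Delta$ is the maximum degree and $\psi$ is the range of the potentials. This bound grows exponentially with the inverse temperature. Knoll *et al.* [17] enumerated fixed points by homotopy continuation, and Watanabe [18] studied their finiteness and topology.

Two tools from optimization are close to ours. Knuth [19] extended Dijkstra's algorithm from paths to derivation trees. Cominetti and San Martín [20] described the limit of entropy-penalized linear programs by nested linear programs. Their penalty is convex, whereas Section 3.5 allows entropy terms of both signs.

We know of no earlier polynomial-time algorithm for an exact max-product fixed point on general graphs, or for the zero-temperature limit of the Bethe log-beliefs.

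## 3 Max-Product with Morphological Neurons

We first write the update as a block and show when its repetitions collapse. We then bring every model into the required form. The last subsection treats soft neurons.

### 3.1 Erosion neurons and messages

Each variable $i$ has a finite set of labels $X_i$. Each factor $a$ has a nonempty scope, and we write $i\in a$ when $i$ belongs to it. Scopes may repeat, and every variable lies in some scope. Factor $a$ has costs $\theta_a(y)\in\mathbb Q\cup\{\infty\}$ for configurations $y\in X_a=\prod_{i\in a}X_i$. Unary costs are factors with one variable. The distribution is proportional to $\exp(-\sum_a\theta_a(x_a))$, and we assume that some assignment has finite cost.

Messages $m_{ai}(x)\in\mathbb R\cup\{\infty\}$ have $N=\sum_a\sum_{i\in a}|X_i|$ entries in total. The update $m\mapsto F(m)$ is

$$
n_{ja}(x)=\sum_{a'\ni j,\ a'\ne a}m_{a'j}(x),\qquad
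F(m)_{ai}(x)=\min_{y\in X_a:\,y_i=x}\Big\{\theta_a(y)+\sum_{j\in a\setminus i}n_{ja}(y_j)\Big\}. \tag{1}
$$

The belief of variable $i$ is $b_i=\sum_{a\ni i}m_{ai}$.

An erosion neuron with structuring element $w$ computes $\min_k\{z_k-w_k\}$. Thus (1) alternates linear combinations with erosion neurons whose structuring elements are the negated costs. Max-product is a morphological block with feedback.

**Definition 1.** The messages $m$ are a *fixed point* if every $F(m)_{ai}$ equals $m_{ai}$ plus a real constant and every $b_i$ has a finite entry. The fixed point is *tie-free* if every $b_i$ has a unique minimizer. These minimizers form its *decoded assignment*.

The constants account for the usual normalization. Adding constants to messages changes the updated messages only by constants.

### 3.2 Collapse of repeated blocks

Stacked erosion layers collapse to shortest paths [1]. When sums are placed between the layers, paths become trees. Nonnegative weights keep the relevant trees shallow.

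**Definition 2.** A *nonnegative block* is a map $G:[0,\infty]^N\to[0,\infty]^N$ of the form

$$
G(\delta)_p=\min_{k\in K_p}\Big\{r_k+\sum_{q\in I_k}\delta_q\Big\}, \tag{2}
$$

where $K_p$ is finite and nonempty, $r_k\in[0,\infty]$ and $I_k\subseteq\{1,\dots,N\}$. A set $Z$ is an *anchor* if each $p\in Z$ has a term $k\in K_p$ with $r_k=0$ and $I_k\subseteq Z$. Its *mask* $\delta^Z$ equals $0$ on $Z$ and $\infty$ elsewhere.

A *pass* is a finite sequence of updates in which every coordinate is updated at least once. Each update replaces some coordinates of the current $\delta$ by those of $G(\delta)$. One synchronous iteration is a pass.

**Lemma 1.** *Let $Z$ be an anchor of a nonnegative block $G$, and put $\delta^*=G^N(\delta^Z)$. Then $G(\delta^*)=\delta^*$, and $\delta^*$ vanishes on $Z$. From any $\delta$ with $\delta^*\le\delta\le\delta^Z$, any $N$ passes end at $\delta^*$.*

See Supplement A for the proof.

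### 3.3 One linear program and a mask: An exact fixed point

The *local polytope* $P$ consists of the probability distributions $\mu_a$ on $X_a$ and $\mu_i$ on $X_i$ such that $\mu_i$ is the marginal of $\mu_a$ whenever $i\in a$. The standard relaxation of MAP inference is

$$
\min_{\mu\in P}\ \sum_{a,y}\theta_a(y)\mu_a(y), \tag{3}
$$

with $\mu_a(y)=0$ wherever the cost is infinite. It is feasible and bounded. Its dual maximizes $\sum_a\kappa_a$ over real $\lambda,\kappa$ subject to

$$
\sum_{a\ni i}\lambda_{ai}(x)=0,\qquad
r_a(y):=\theta_a(y)-\kappa_a-\sum_{j\in a}\lambda_{aj}(y_j)\ \ge 0. \tag{4}
$$

**Lemma 2.** *Let $\mu$ and $(\lambda,\kappa)$ be optimal for (3) and (4). For $\delta\in[0,\infty]^N$,*

$$
F(\lambda+\delta)_{ai}(x)=\kappa_a+\lambda_{ai}(x)+G(\delta)_{ai}(x),
$$

*where $G$ is the nonnegative block*

$$
G(\delta)_{ai}(x)=\min_{y:\,y_i=x}\Big\{r_a(y)+\sum_{j\in a\setminus i}\ \sum_{a'\ni j,\ a'\ne a}\delta_{a'j}(y_j)\Big\}. \tag{5}
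$$

*The set $Z=\{(a,i,x):\mu_i(x)>0\}$ is an anchor of $G$.*

*Proof.* By (4), $\sum_{a'\ni j,\,a'\ne a}\lambda_{a'j}=-\lambda_{aj}$. Substituting this in (1) gives the identity. If $\mu_i(x)>0$ and $i\in a$, some $y$ with $y_i=x$ has $\mu_a(y)>0$. Complementary slackness gives $r_a(y)=0$. Moreover $\mu_j(y_j)>0$ for all $j\in a$, so all inputs of this term lie in $Z$. ∎

**Theorem 1 (Exact fixed point).** *Initialize max-product with $m_{ai}(x)=\lambda_{ai}(x)$ if $\mu_i(x)>0$, and with $m_{ai}(x)=\infty$ otherwise. After any $N$ passes over the messages, they equal $\lambda+\delta^*$ up to constants, and this is a fixed point.*

*If all costs are finite, the fixed point is finite. In that case the initial value $\infty$ may be replaced by $\lambda_{ai}(x)+R$, where $R=\max_{a,y}r_a(y)$.*

*Proof.* By Lemma 2, the run agrees up to constants with $\lambda+\delta$, where $\delta$ starts at $\delta^Z$ and is updated by $G$. By Lemma 1 it reaches $\delta^*$, and

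$$F(\lambda+\delta^*)_{ai}=(\lambda+\delta^*)_{ai}+\kappa_a.$$

The belief $b_i=\sum_{a\ni i}\delta^*_{ai}$ vanishes on the support of $\mu_i$, so it has a finite entry.

Suppose the costs are finite and fix $(a,i,x)$. Take a configuration in the support of $\mu_a$ and overwrite its $i$th coordinate by $x$. The corresponding term of (5) has all its inputs in $Z$, so $\delta^*_{ai}(x)\le R$. Hence the finite mask lies between $\delta^*$ and $\delta^Z$, and Lemma 1 applies to it. ∎

In particular, the existence theorem of [5] extends to distributions with zeros, once infinite messages are allowed.

Factors of large arity are usually given by a procedure. A *minimization oracle* for $a$ receives functions $u_j:X_j\to\mathbb Q\cup\{\infty\}$. It returns the minimum of $\theta_a(y)+\sum_{j\in a}u_j(y_j)$ and a minimizer.

**Theorem 2 (Running time).**

*(i) For factors given as tables, an exact fixed point can be computed in strongly polynomial time. After (3) and (4) are solved, $O(s\log s)$ arithmetic operations and comparisons suffice, where $s=\sum_a|a|\,|X_a|$.*

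*(ii) Suppose the factors are given by minimization oracles, and their finite costs are integers of at most $B$ bits. Then an exact fixed point can be computed in oracle time polynomial in $N$ and $B$.*

Supplement B contains the proof.

### 3.4 Decoding the fixed point

An optimal pair for (3) and (4) is *strictly complementary* if $\mu_a(y)>0$ exactly when $r_a(y)=0$. Such a pair always exists [23]. For tables it can be found in polynomial time by averaging optimal solutions.

**Proposition 1.** *Apply Theorem 1 to a strictly complementary pair. Then the minimizers of $b_i$ are exactly the labels used by some optimal solution of (3). The fixed point is tie-free if and only if (3) has a unique optimum and that optimum is integral. In this case it decodes to the unique MAP assignment.*

*Proof.* We have $b_i=\sum_{a\ni i}\delta^*_{ai}\ge0$, with equality where $\mu_i(x)>0$. If $\mu_i(x)=0$, then $r_a(y)>0$ whenever $y_i=x$, and (5) gives $\delta^*_{ai}(x)>0$. Every optimal solution is supported on configurations with $r_a(y)=0$, and hence within the support of $\mu$. This proves the first claim.

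Therefore the fixed point is tie-free exactly when $\mu$ is integral, and an integral $\mu$ is the only point of $P$ with its support. Every assignment of finite cost is feasible for (3), which gives the last claim. ∎

Theorem 2 cannot be strengthened to return a tie-free fixed point whenever one exists, unless P = NP.

**Proposition 2.** *Deciding whether a tie-free fixed point exists is NP-hard, even for binary variables, scopes of size at most four and costs in $\{0,1\}$.*

The reduction is in Supplement C.

### 3.5 Soft neurons: The zero-temperature limit

In this subsection all costs are finite and given as tables. Replacing each minimum in (1) by the soft erosion $-T\log\sum e^{-(\cdot)/T}$ gives sum-product at temperature $T$. Its fixed points are the stationary points of the Bethe free energy [15]. There may be many of them, and the Bethe approximation selects the global minimizers. We now determine which max-product fixed point this selection leads to.

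Let $\Omega$ be the set of *entries*, consisting of all labels $(i,x)$ and all configurations $(a,y)$. Put $\theta_e=0$ on labels. Each entry inherits a rational counting number $c_e$ from its variable or factor. We require

$$
c_a>0,\qquad c_i+\sum_{a\ni i}c_a>0. \tag{6}
$$

The free energy on $P$ is

$$
\Phi_T(\mu)=\langle\theta,\mu\rangle+T\sum_{e\in\Omega}c_e\,\mu_e\log\mu_e .
$$

The Bethe numbers are $c_a=1$ and $c_i=1-\deg(i)$, where $\deg(i)$ counts the factors containing $i$. Tree-reweighted numbers also satisfy (6).

Let $L$ be the space of vectors $d\in\mathbb R^\Omega$ with $\sum_{y:\,y_i=x}d_a(y)=d_i(x)$ and $\sum_y d_a(y)=0$ for all $a$, $i\in a$ and $x$. Differences of points of $P$ lie in $L$.

**Definition 3.** A vector $\beta\in\mathbb R^\Omega$ is *consistent* if

$$
\beta_i(x)=\min_{y:\,y_i=x}\beta_a(y)\quad(i\in a),\qquad
\langle\theta,d\rangle=\sum_e c_e\beta_e d_e\quad(d\in L). \tag{7}
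$$

These are the usual fixed-point conditions on beliefs, namely min-consistency and admissibility [12, 13]. For the Bethe numbers they yield a fixed point in the sense of Definition 1.

We construct $\beta$ one sublevel set at a time. The entries in the current sublevel set $S$ are called *closed*, and the others are *open*.

**The sweep.** In round $0$, take an optimum $\mu^*$ of (3) with the largest support. Let $S$ be this support, and put $\beta_e=t_0=0$ on it. In each round $k\ge1$, as long as $S\ne\Omega$, define

$$
C(S)=\{d\in L: d_e\ge0\text{ for all }e\notin S\},
$$

$$
h(d)=\langle\theta,d\rangle-\sum_{e\in S}c_e\beta_ed_e,\qquad \sigma(d)=\sum_{e\notin S}c_ed_e,
$$

and solve the linear program

$$
t_k=\min\{h(d): d\in C(S),\ \sigma(d)=1\}. \tag{8}
$$

Choose an optimum $d^k$ with the largest support outside $S$. Close the open entries with $d^k_e>0$ and give them the value $\beta_e=t_k$. We write $S_k$ for the closed set after round $k$.

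The expression $h(d)-t\sigma(d)$ is one linear piece of the sum of hinge functions

$$
t\longmapsto\langle\theta,d\rangle-\sum_e c_ed_e\min\{\beta_e,t\}.
$$

Informally, it is the change in free energy per unit mass when a mass $e^{-t/T}$ moves in direction $d$. Program (8) finds the first level at which such a move stops being costly, and the next hinges are placed there.

**Lemma 3.** *For all costs, the sweep is well defined, has levels $t_0<t_1<\cdots$, and returns a consistent $\beta$ in polynomial time. For the Bethe numbers, a max-product fixed point with beliefs $b_i=\beta_i$ is obtained by solving a linear system.*

**Lemma 4.** *Fix the graph, the label sets and the counting numbers. For $\theta$ outside a finite union of hyperplanes, (3) has a unique optimum, and in every round all optima of (8) agree on the open entries.*

We call such costs *generic*.

**Theorem 3 (Zero-temperature limit).** *Let $\theta$ be generic. For each $T>0$, let $\mu^T$ be any global minimizer of $\Phi_T$ on $P$. Then*

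$$
\lim_{T\to0}\,\big(-T\log\mu^T_e\big)=\beta_e\qquad\text{for every }e\in\Omega,
$$

*where $\beta$ is the output of the sweep. In particular, the limit exists and can be computed exactly in polynomial time.*

The convergence $\mu^T\to\mu^*$ is elementary. The theorem also determines the exponential rate at which every other entry vanishes, without any convexity of $\Phi_T$. Supplements D and E give the proofs.

## 4 Evaluation on a Toy Model

The following example can be checked by hand. Binary variables $x_1,x_2,x_3$ form a triangle. Each edge costs $2$ when its ends agree and $0$ otherwise, and there is a unary cost $2x_1$. A fourth binary variable is attached by a factor with cost $x_4(1+2x_3)$.

Represent each message by the difference $m(1)-m(0)$. The unary factor sends $2$, and the attached factor sends $0$ to $x_3$. The messages $(u,v,w)$ along $1\to2\to3\to1$ therefore evolve by

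$$
(u,v,w)\mapsto\big(-[2+w],\,-[u],\,-[v]\big),
$$

where $[\cdot]$ clips to the interval $[-2,2]$. From zero they run through a cycle of length six:

$$
(0,0,0),\ (-2,0,0),\ (-2,2,0),\ (-2,2,-2),\ (0,2,-2),\ (0,0,-2).
$$

The relaxation has value $1$. Its optimum is uniform on each variable of the triangle and has $x_4=0$. A dual optimum has $\lambda_{ai}(x)$ equal to $2x$ for the unary factor, $-x$ at both ends of the edges $12$ and $13$, $x$ at both ends of the edge $23$, and $0$ for the attached factor.

Only the label $x_4=1$ is masked. One iteration replaces its mask by $\min\{1,3\}=1$ and reaches a fixed point with $(u,v,w)=(-1,1,-1)$. The beliefs on the triangle are tied and $x_4$ prefers $0$, in agreement with Proposition 1.

## 5 Conclusion

Finding an exact max-product fixed point takes one linear program and nearly linear further work on every finite factor graph. The dual solution makes the underlying morphological block nonnegative, the primal solution provides an anchor, and masking makes the repeated block collapse. A sweep over sublevel sets computes the particular fixed point that the Bethe approximation selects at zero temperature for generic costs.

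These results do not decide whether max-product converges from the uniform initialization, and they do not compute sum-product fixed points at a given positive temperature. Theorem 3 makes no claim on the exceptional hyperplanes. It would also be useful to know whether a fixed point can be found faster than the relaxation can be solved.

---

# Supplementary Material

## A Proof of Lemma 1: Collapse of repeated blocks

Define a *derivation* of an index $p$ recursively as a finite tree. If $p\in Z$, it is a single node of weight $0$ and height $0$. Otherwise it consists of a term $k\in K_p$ and one derivation of each $q\in I_k$. Its weight is $r_k$ plus the weights of these subtrees. Its height is one more than their largest height, or $1$ if $I_k$ is empty.

If $\delta\ge0$ vanishes on $Z$, so does $G(\delta)$, because $Z$ is an anchor and all terms are nonnegative. Induction on $t$ now shows that $G^t(\delta^Z)_p$ is the least weight of a derivation of $p$ with height at most $t$. The minimum of an empty set is taken to be $\infty$. In particular, these vectors are nonincreasing in $t$.

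Suppose an index occurs twice on a path from the root. Replacing the upper subtree by the lower one makes the tree smaller and does not increase its weight. Repeating this leaves a tree of height at most $N$. Hence $G^{N+1}(\delta^Z)=G^N(\delta^Z)=\delta^*$.

For general passes, note that $G$ preserves the coordinatewise order. Every update therefore preserves $\delta\ge\delta^*$. If $\delta\le G^t(\delta^Z)$, each updated coordinate is at most its value in $G^{t+1}(\delta^Z)\le G^t(\delta^Z)$. So the bound $\delta\le G^t(\delta^Z)$ persists during a pass, and at the end of the pass $\delta\le G^{t+1}(\delta^Z)$. After $N$ passes the two bounds coincide. ∎

## B Proof of Theorem 2: Running time

We use three published results.

* **Tardos [21].** Linear programs whose constraint matrices have entries in $\{0,\pm1\}$ can be solved in strongly polynomial time, for arbitrary rational objectives and right-hand sides.
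* **Knuth [19].** For a system of the form (2) with total length $\ell$, the least weights of finite derivations of all indices can be computed with $O(\ell\log\ell)$ additions and comparisons. Indices are finalized in order of weight, and a term is evaluated once all its inputs are final.
* **Grötschel, Lovász and Schrijver [22, Sections 6.4 and 6.5].** Consider a linear program with a finite optimum, given by a separation oracle whose inequalities have bounded encoding length. An optimum can be computed in oracle-polynomial time. So can an optimal dual solution supported on polynomially many of the oracle's inequalities.

First we bound the size of the numbers. By induction, each finite entry of $G^t(\delta^Z)$ is a sum of at most $(N+1)^t$ residuals $r_a(y)$, counted with multiplicity. For $t\le N$, these entries have polynomial bit length whenever $\lambda$ and $\kappa$ do.

(i) Programs (3) and (4) have coefficients in $\{0,\pm1\}$, so Tardos's algorithm solves both. By Supplement A, $\delta^*$ is the vector of least derivation weights of (5), once the equations indexed by $Z$ are replaced by the constant $0$.

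It remains to write (5) with length $O(s)$. Given $\ell$ quantities, all $\ell$ sums that omit one quantity can be formed with $O(\ell)$ additions, using prefix and suffix sums. Apply this first to the messages entering each label. Then apply it to the resulting $|a|$ inputs of each configuration of each factor. Treat every intermediate sum as a new index with one term and constant $0$. The derivation weights are unchanged, and the total length is $O(N+s)=O(s)$.

Knuth's algorithm now computes $\delta^*$ in $O(s\log s)$ operations. Each number it forms is a sum of at most one residual and at most $N$ entries of $\delta^*$, so it has polynomial bit length.

(ii) Program (4) has at most $2N$ variables, coefficients in $\{0,\pm1\}$ and right-hand sides of at most $B$ bits. Calling the oracle of $a$ with $u_j=-\lambda_{aj}$ finds a violated inequality of that factor if there is one. The third result gives an optimal $(\lambda,\kappa)$ and an optimal $\mu$ of polynomial support, and hence the anchor $Z$.

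Each entry of (1) takes one oracle call, with $u_j=n_{ja}$ for $j\ne i$ and with $u_i$ equal to $0$ at $x$ and $\infty$ elsewhere. We subtract $\kappa_a$ after each update, so that the iterates are exactly $\lambda+G^t(\delta^Z)$. The $N$ iterations take $N^2$ calls on numbers of polynomial length. ∎

## C Proof of Proposition 2: Tie-free fixed points

Take a 3-CNF formula. Give each of its variables $x_v$ a twin $x'_v$, joined to it by three copies of the factor $\mathbf 1[x_v\ne x'_v]$. Give each clause $C$ a new binary variable $z_C$ and a factor with cost

$$
\theta_C(x,z_C)=z_C\cdot\mathbf 1[x\text{ satisfies }C].
$$

Suppose $x^*$ satisfies the formula. Let each twin factor send $\mathbf 1[x\ne x^*_v]$ to both of its ends. Let each clause factor send $0$ to its formula variables and the function $z\mapsto z$ to $z_C$.

Every input $n_{ja}$ coming from $x_v$ or $x'_v$ then vanishes at $x^*_v$ and is at least $2$ at the other label. Since costs lie in $\{0,1\}$, the other label is masked in (1). The input from $z_C$ is zero, and choosing $z_C=0$ always makes the clause cost zero. It follows that (1) reproduces every message. The beliefs have unique minimizers $x^*_v$ for $x_v$ and $x'_v$, and $0$ for $z_C$.

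Conversely, take a tie-free fixed point. Each $n_{ja}$ has a finite entry because $b_j$ does. As the costs are finite, $F(m)$ is finite, and so is $m$. Put $b_a(y)=\theta_a(y)+\sum_{j\in a}n_{ja}(y_j)$. Then

$$
\min_{y:\,y_i=x}b_a(y)=n_{ia}(x)+F(m)_{ai}(x)=b_i(x)+\text{constant}.
$$

Every minimizer of $b_a$ thus consists of minimizers of the $b_i$. So $b_a$ has exactly one minimizer, the restriction of the decoded assignment. If this assignment violated a clause $C$, flipping $z_C$ would leave $b_C$ unchanged, which is a contradiction. Hence the formula is satisfiable. ∎

## D The Sweep over Sublevel Sets

### Proof of Lemma 3

We maintain two invariants after each round. Here $S$ is the closed set, $t$ is the latest level, and $h,\sigma$ are defined from $S$.

* **(I)** For every $d\in C(S)$ we have $h(d)-t\sigma(d)\ge0$, with equality if and only if $d$ vanishes outside $S$.
* **(J)** Every label occurring in a closed configuration is closed.

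*Round 0.* Marginalization gives (J). For $d\in C(S_0)$, the point $\mu^*+\varepsilon d$ lies in $P$ for small $\varepsilon>0$, so $h(d)=\langle\theta,d\rangle\ge0$. If equality holds, this point is optimal, and $d$ vanishes outside $S_0$ because $\mu^*$ has the largest support. If $d$ vanishes outside $S_0$, then both $d$ and $-d$ lie in $C(S_0)$, so equality holds. This proves (I).

*Program (8) is feasible.* Suppose some label $(i,x)$ is open. Let $\mu'\in P$ be the image of $\mu^*$ under overwriting variable $i$ by $x$, and put $d=\mu'-\mu^*$. Since $\mu^*$ vanishes outside $S$, we have $d\in C(S)$. The vector $d$ is nonzero only in the tables of $i$ and of the factors containing $i$. In each of these tables, $\mu'$ places all its mass on entries containing $(i,x)$, which are open by (J). Hence

$$\sigma(d)=c_i+\sum_{a\ni i}c_a>0.$$

If all labels are closed, let $\mu'$ be the uniform point of $P$ instead. Then $\sigma(\mu'-\mu^*)>0$, since some configuration is open and all $c_a>0$. In both cases, rescaling gives a feasible point.

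By (I), the objective exceeds $t$ at every feasible point. So the linear program attains its minimum $t'$, and $t'>t$. Averaging optima gives an optimum $d'$ whose support outside $S$ contains that of every other optimum. This support is nonempty because $\sigma(d')=1$. Let $S'$ be the new closed set.

*The invariants persist.* Put $g=h-t'\sigma$. The newly closed entries receive the value $t'$, so $g$ is also the linear form appearing in (I) for $S'$ and $t'$. Note that $g(d')=0$.

First let $d\in C(S)$. If $\sigma(d)>0$, then $g(d)\ge0$ by the definition of $t'$. Equality makes $d/\sigma(d)$ optimal, so that $d$ vanishes outside $S'$. If $\sigma(d)\le0$, then $g(d)\ge h(d)-t\sigma(d)\ge0$, and equality forces $d$ to vanish outside $S$.

Now let $d\in C(S')$. For large $M$ we have $d+Md'\in C(S)$, and $g(d)=g(d+Md')$. Hence $g(d)\ge0$, and equality forces $d$ to vanish outside $S'$. Conversely, if $d$ vanishes outside $S'$, applying the inequality to $d$ and $-d$ gives $g(d)=0$. This proves (I).

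For (J), suppose a newly closed configuration $(a,y)$ contains a label that was open before the round. All configurations containing that label were open too, so $d'$ is nonnegative on them. Marginalization shows that $d'$ is at least $d'_a(y)>0$ at the label. The label is therefore closed in this round.

*Consistency.* Each round closes an entry, so we reach $S=\Omega$ within $|\Omega|$ rounds. At that point (I) is the second condition in (7).

Consider a label $(i,x)$ closed in round $k$ and a factor $a\ni i$. By (J), no configuration containing the label was closed earlier. The vector used in this round, $\mu^*$ or $d^k$, is positive at the label. By marginalization it is positive at some configuration of $a$ containing the label, which is then closed in round $k$. As the levels increase, the first condition in (7) follows.

*Running time.* An optimum with the largest support is found by maximizing $\min\{d_e,1\}$ over the optimal set for each open $e$ and averaging the results. The same method applies in round $0$. Thus the sweep solves polynomially many linear programs.

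Only $S$ and the levels are carried between rounds. The feasible region of (8) depends on neither the costs nor the levels. So its optimal value is attained at a point whose encoding length is bounded by one fixed polynomial in the input size. The new level is a linear combination of the costs and earlier levels, with coefficients given by this point and by $c$. Consequently, the bit lengths of the largest level and of a common denominator of all costs and levels grow by an additive polynomial per round. All the programs have polynomial size.

*Messages.* Take the Bethe numbers. By (7), the vector $(c_e\beta_e-\theta_e)_e$ is orthogonal to $L$, so it is a linear combination of the equations defining $L$. Solving a linear system gives $n_{ia}$ and $\kappa_a$ with

$$
\beta_a(y)=\theta_a(y)-\kappa_a+\sum_{j\in a}n_{ja}(y_j),\qquad
\sum_{a\ni i}n_{ia}=(\deg(i)-1)\beta_i .
$$

Set $m_{ai}=\beta_i-n_{ia}$. Then $\sum_{a\ni i}m_{ai}=\beta_i$, so the $n_{ia}$ are exactly the sums in (1). The first condition in (7) gives

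$$F(m)_{ai}=\beta_i-n_{ia}+\kappa_a=m_{ai}+\kappa_a. \qquad ∎$$

### Proof of Lemma 4

If (3) has several optima, two distinct vertices of $P$ have equal cost. They differ on some configuration, so $\theta$ lies on one of finitely many hyperplanes.

For each $S\subsetneq\Omega$, the feasible polyhedron of (8) is independent of $\theta$. Fix a relative interior point in each of its nonempty faces. If a face contains two points that differ outside $S$, also fix one such difference $v$.

Call the sequence of optimal faces in a run, starting with the optimal face of (3), its *history*. There are finitely many histories, and each determines the sets $S_k$. We may take $d^k$ to be the chosen relative interior point of its face. It vanishes outside $S_k$, and $t_k=h(d^k)$. By induction, among all $\theta$ with a given history, $t_k$ is a fixed linear form in the costs of the configurations in $S_k$.

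Suppose the optimal face of round $k$ has a difference $v$. Then

$$
\langle\theta,v\rangle-\sum_{e\in S_{k-1}}c_e\beta_ev_e=0 .
$$

For the given history, this is a fixed linear equation in $\theta$. The coefficient of an open configuration $e$ is $v_e$. Some such coefficient is nonzero: $v$ is nonzero on an open entry, and if that entry is a label, marginalization and (J) give an open configuration on which $v$ is nonzero. So the equation defines a hyperplane. Taking the union over all histories and rounds proves the lemma. ∎

## E Proof of Theorem 3: The zero-temperature limit

It suffices to show that every sequence $T\to0$ has a subsequence along which the claim holds. We therefore pass to subsequences freely. Write $\mu=\mu^T$ and $\phi(u)=u\log u$, with $\phi(0)=0$. We prove by induction on $k$ that

$$
-T\log\mu_e\to\beta_e\quad(e\in S_k),\qquad
\liminf\,(-T\log\mu_e)\ge t_k\quad(e\notin S_k). \tag{9}
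$$

The entropy terms are bounded on $P$, and $\mu^*$ is the unique optimum of (3). Hence $\mu\to\mu^*$. Together with $\mu_e\le1$, this gives (9) for $k=0$.

Assume (9) for $k-1$, and let $S=S_{k-1}\ne\Omega$, with its forms $h$ and $\sigma$. Put $\rho=\max_{e\notin S}\mu_e$. Along a subsequence,

$$
-T\log\rho\to\tau\in[t_{k-1},\infty].
$$

**Step 1: $\tau\le t_k$.** Otherwise choose $w$ with $t_k<w<\tau$, and put $\varepsilon=e^{-w/T}$. Then $\varepsilon/\mu_e\to0$ for closed $e$, and $\mu_e/\varepsilon\to0$ for open $e$. Since $d^k\in C(S)$, the point $\mu+\varepsilon d^k$ lies in $P$ for small $T$.

For closed $e$, the mean value theorem and (9) give

$$
\frac T\varepsilon\big[\phi(\mu_e+\varepsilon d^k_e)-\phi(\mu_e)\big]\to-\beta_ed^k_e .
$$

For open $e$, put $u=\mu_e/\varepsilon$. The same expression equals

$$
Td^k_e\log\varepsilon+T\big[\phi(u+d^k_e)-\phi(u)\big],
$$

which tends to $-w\,d^k_e$. Therefore

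$$
\frac{\Phi_T(\mu+\varepsilon d^k)-\Phi_T(\mu)}{\varepsilon}\to h(d^k)-w\,\sigma(d^k)=t_k-w<0 .
$$

This contradicts the global minimality of $\mu$. So $\tau\le t_k$, and in particular $\rho>0$ for small $T$.

**Step 2: the open entries of $\mu$ point in the direction of $d^k$.** The vector $(\mu-\mu^*)/\rho$ lies in $L$, and its open coordinates are $\mu_e/\rho\in[0,1]$. Consider the linear map that restricts vectors of $L$ to their open coordinates, and fix a linear right inverse on its image. This gives bounded vectors $v^T\in L$ with

$$
v^T_e=\mu_e/\rho\qquad(e\notin S).
$$

Along a subsequence, $v^T\to v\in C(S)$, and the largest open coordinate of $v$ is $1$.

For small $T$, all closed entries of $\mu$ are positive, and $v^T$ vanishes wherever $\mu$ does. We can therefore move a little from $\mu$ in both directions $\pm v^T$ within $P$. The derivative of $\Phi_T$ along this line must vanish:

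$$
\langle\theta,v^T\rangle+T\sum_{e:\,\mu_e>0}c_ev^T_e(\log\mu_e+1)=0 .
$$

For open $e$ in this sum, $v^T_e\log\mu_e=v^T_e\log\rho+\phi(v^T_e)$, and $\phi$ is bounded on $[0,1]$. Passing to the limit gives

$$
h(v)-\tau\,\sigma(v)=0 .
$$

Since $v$ does not vanish outside $S$, invariant (I) gives $h(v)-t_{k-1}\sigma(v)>0$. Subtracting yields $(\tau-t_{k-1})\sigma(v)>0$. As $\tau\ge t_{k-1}$, it follows that $\sigma(v)>0$.

Thus $v/\sigma(v)$ is feasible for (8) with value $\tau\le t_k$. It is therefore optimal, and $\tau=t_k$. By genericity it agrees with $d^k$ on all open entries.

For $e\in S_k\setminus S$, the ratio $\mu_e/\rho$ consequently tends to $\sigma(v)d^k_e>0$, and so $-T\log\mu_e\to t_k=\beta_e$. For $e\notin S_k$, the bound $\mu_e\le\rho$ gives the second part of (9). This completes the induction. In the last round $S_k=\Omega$, and (9) is the statement of the theorem. ∎
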